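\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\obs}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dconc}{d_{\mathrm{conc}}}
\newcommand{\RCD}{\mathrm{RCD}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\begin{frontmatter}

\title{Probing Observable Geometry with Diffusion:\\
Sharp, Dimension-Free Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion descriptors of data are computed on a space that is itself known only
approximately, and whose dimension may be very large. This paper quantifies how
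diffusion depends on that space. We consider any two metric probability spaces
with Ricci curvature at least $-1$, in the $\RCD$ sense, and view their heat
kernels at a time $t\le1$ as weighted networks. We prove that the cut distance
between these networks is at most $C(\delta/\sqrt t)^{2/3}$. Here $\delta$ is an
$L^1$ form of Gromov's observable distance, which is dominated by the
Wasserstein distance $W_1$. The constant $C$ is absolute: no bound on dimension,
diameter or volume is assumed. A converse estimate shows that convergence in
concentration is equivalent to convergence of heat kernels in the cut distance.

We apply the estimate to diffusion Fr\'echet functions and Laplace spectra on
varying spaces. The exponent $2/3$ is optimal, even for convex domains in the
plane compared in $W_1$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Data are often analyzed by letting them diffuse over a space that models their
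geometry, such as a network of interactions, a manifold, or a convex region of
admissible states. The resulting descriptors must tolerate two kinds of error,
because both the distribution of the data and the space are known only
approximately. The second kind is harder to control. Diffusion is generated by a
differential operator, whereas two spaces can be close without any resemblance
at small scales. High dimension adds a further difficulty: spaces that no
Lipschitz measurement can tell apart may be far from each other in the
Gromov--Hausdorff sense. In this paper, we show that under a lower Ricci
curvature bound, Lipschitz measurements determine diffusion at a rate that does
not depend on the dimension, and we find the best exponent.

Let $(X,d,m)$ be a metric probability space with heat kernel $p_t$. The
diffusion distance \cite{coifman} and the diffusion Fr\'echet function of a
probability measure $\alpha$ on $X$ are
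\begin{equation}\label{E:frechet}
d_t(x,x')=\|p_t(x,\cdot)-p_t(x',\cdot)\|_{L^2(m)},\qquad
V_{\alpha,t}(x)=\int_X d_t^2(x,x')\,d\alpha(x').
\end{equation}
D\'iaz Mart\'inez, Lee, Kim and Mio \cite{dlkm} introduced $V_{\alpha,t}$ and
proved that it is Lipschitz in $\alpha$, for the distance $W_1$, on Euclidean
space and on a fixed network. They raised the question of stability on general
metric spaces with a diffusion kernel. A fixed compact Riemannian manifold is
treated in \cite{hmm}. Once the space is allowed to vary, the question becomes
one about the kernel itself, and some hypothesis is necessary. For instance,
rapidly oscillating densities on a circle may converge to the uniform measure
while their heat flows converge to a slower flow. We assume only the curvature
condition $\RCD(-1,\infty)$.

Following Gromov \cite{gromov}, we regard the $1$-Lipschitz functions on a space
as its {\em observables}. We write $\delta(X,Y)$ for the accuracy, in the mean,
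with which the observables of oscillation at most $1$ on either space can be
reproduced on the other. Our main result, Theorem \ref{T:main}, implies that
\begin{equation}\label{E:main}
d_\square\big(p^X_t,p^X_{t}{}^{\!\prime}\big)\le
C\left(\frac{\delta(X,Y)}{\sqrt t}\right)^{2/3},
\qquad p^X_{t}{}^{\!\prime}:=p^Y_t,\quad 0<t\le1,
\end{equation}
where $d_\square$ is the cut distance from the theory of large networks
\cite{lovasz} and $C$ is an absolute constant. Conversely, the kernels determine
the observables (Theorem \ref{T:converse}). From the main result we derive
stability theorems for diffusion Fr\'echet functions and for spectra, and we
prove that the exponent $2/3$ cannot be increased.

Continuity of the spectrum under measured Gromov--Hausdorff convergence with a
lower Ricci bound was conjectured by Fukaya \cite{fukaya} and proved by Cheeger
and Colding \cite{cc}. It was extended to $\RCD(K,\infty)$ spaces and their heat
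flows in \cite{gms}. In bounded dimension, this convergence is equivalent to
uniform convergence of heat kernels \cite{honda}. For the much weaker
convergence of observables, known as convergence in concentration, stability of
curvature bounds, energies and heat flows is due to Funano and Shioya \cite{fs},
Ozawa and Yokota \cite{oy}, and Gigli and Vincini \cite{gv}. These are the
results closest to ours, and they are qualitative. Rates are available for
nonlocal Laplacians at a fixed radius \cite{bik,divol}, for graph Laplacians on
non-collapsed spaces \cite{inagaki}, and for spaces with an almost Gaussian
spectral gap \cite{bf}. When $Y$ is a point, \eqref{E:main} says that
concentration forces rapid mixing, the phenomenon behind E.~Milman's theorem
\cite{milman}. We know of no earlier modulus of continuity for the heat flow in
the observable distance between two general spaces.

The paper proceeds as follows. Section \ref{S:distance} reviews diffusion under
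a curvature bound and defines the two distances in \eqref{E:main}. Section
\ref{S:kernel} proves the main estimate and its converse. Fr\'echet functions
and spectra are treated in Section \ref{S:frechet}, and optimality in Section
\ref{S:sharp}. Section \ref{S:remarks} contains a summary and open questions.

\section{Diffusion and Observable Distances}\label{S:distance}

By a {\em space} we mean a complete separable metric space $(X,d)$, with a Borel
probability measure $m$ of full support, that satisfies $\RCD(-1,\infty)$
\cite{ags}. The condition $\RCD(K,\infty)$ requires the entropy to be $K$-convex
along $W_2$-geodesics and the energy $\en(u)=\int|\nabla u|^2dm$ to be a
quadratic form, where $|\nabla u|$ is the minimal weak upper gradient. It holds
for closed manifolds with $\mathrm{Ric}\ge K$. With $K=0$, it holds for every
log-concave probability measure, on its support. A single point is allowed.

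Let $\Delta\le0$ be the generator of $\en$. The heat semigroup is
$P_tu(x)=\int p_t(x,x')u(x')\,dm(x')$. The letter $C$ and the symbol $O(\cdot)$
involve only absolute constants, except in Section \ref{S:sharp}. We use the
following facts. In (H2)--(H4), $u$ is bounded and $0<t\le1$.

\begin{itemize}
\item[(H1)] $X$ is a length space. If $u$ is bounded and Lipschitz, then
$|\nabla u|(x)\le\limsup_{x'\to x}(u(x)-u(x'))_+/d(x,x')$ for a.e.\ $x$
\cite{ags}.
\item[(H2)] $\Lip(P_tu)\le2\|u\|_\infty/\sqrt t$. If $u$ is Lipschitz, the
pointwise Lipschitz constant of $P_tu$ is everywhere at most
$e^t(P_t|\nabla u|^2)^{1/2}$, so that $\Lip(P_tu)\le e^t\Lip(u)$
\cite[Section 6]{ags}.
\item[(H3)] The measures $p_t(x,\cdot)m$ and $p_t(x',\cdot)m$ have a coupling
concentrated on pairs at distance at most $e^td(x,x')$ \cite{savare}.
\item[(H4)] For $q>1$, Wang's Harnack inequality holds \cite{wang,li}:
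\[
|P_tu(x')|^q\le P_t|u|^q(x)\,
\exp\left(\frac{q}{q-1}\cdot\frac{d^2(x,x')}{2(1-e^{-2t})}\right).
\]
\item[(H5)] $\|\Delta P_tu\|_4\le C\|u\|_4/t$ for all $t>0$, as for every
symmetric Markov semigroup \cite[Chapter III]{stein}.
\end{itemize}

Part (a) of the next lemma is the usual perturbation bound of Davies
\cite{davies}.

\begin{lemma}\label{L:basic}
Let $u$ be bounded and $1$-Lipschitz, and let $t>0$. Put $Z=u(x)-u(x')$, where
$(x,x')$ has law $p_t(x,x')\,dm\,dm$.
\begin{itemize}
\item[(a)] $\mathbb E\,e^{\lambda Z}\le e^{\lambda^2t}$ for every
$\lambda\in\real$.
\item[(b)] $\mathbb E\,Z^4\le Ct^2$, $\ \|P_tu-u\|_4\le C\sqrt t$, and
$\|\Delta P_tu\|_4\le C/\sqrt t$.
\item[(c)] If $w$ is bounded, $t\le1$ and $d(x,x')\le3\sqrt t$, then
\[
|P_tw(x')-P_tw(x)|\le C\,\frac{d(x,x')}{\sqrt t}\,\big(P_tw^2(x)\big)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $v=P_te^{-\lambda u}$ and $I(t)=\int e^{2\lambda u}v^2dm$. Then $I(0)=1$
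and
\[
I'=-2\int e^{2\lambda u}\big(|\nabla v|^2+2\lambda v\,\nabla u\cdot\nabla v\big)dm
\le2\lambda^2I .
\]
Hence $\mathbb E\,e^{\lambda Z}=\int e^{\lambda u}v\,dm\le I^{1/2}\le
e^{\lambda^2t}$.

(b) The first bound follows from (a) with $\lambda=\pm t^{-1/2}$, and the second
from Jensen's inequality. For the third, apply (H5) and the second bound to the
terms of $\Delta P_tu=\sum_{j\ge0}\Delta P_{2^jt}(u-P_{2^jt}u)$.

(c) Let $b=P_tw(x')-P_tw(x)$ and $v=P_tw^2(x)$. If $v=0$, then $b=0$ by (H4).
Otherwise, apply (H4) with $q=2$ to $1+(b/v)(w-P_tw(x))$. This gives
$(1+b^2/v)^2\le(1+b^2/v)\exp(2d^2(x,x')/t)$, which implies the claim.
\end{proof}

Let $X$ and $Y$ be two spaces and let $\mu$ be a coupling of $m_X$ and $m_Y$. We
regard functions on $X$ or on $Y$ as functions on $X\times Y$. Norms $\|\cdot\|_q$
and inner products $\ip\cdot\cdot$ are taken with respect to $\mu$.

\begin{definition}[cf.\ \cite{gromov,shioya}]
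Let $\obs_R(X)$ be the set of $1$-Lipschitz functions $f$ on $X$ with
$\osc f=\sup f-\inf f\le R$. We denote by $\delta_R(\mu)$ the Hausdorff distance
between $\obs_R(X)$ and $\obs_R(Y)$ in $L^1(\mu)$, and set
$\delta(X,Y)=\inf_\mu\delta_1(\mu)$.
\end{definition}

Gromov's observable distance $\dconc$ is defined in the same way, using all
$1$-Lipschitz functions and the Ky Fan metric
$\inf\{\varepsilon:\mu(|f-g|>\varepsilon)\le\varepsilon\}$. Truncating $g$ to the
range of $f$ shows that
\begin{equation}\label{E:conc}
\delta(X,Y)\le2\,\dconc(X,Y).
\end{equation}
If $X$ and $Y$ lie in a common metric space, observables extend from one to the
other with the same Lipschitz constant and range. Thus, for a $W_1$-optimal
coupling and every $R$,
\begin{equation}\label{E:wass}
\delta_R(\mu)\le W_1(m_X,m_Y).
\end{equation}

The coupling places both kernels on the same probability space. For
$w\in L^2(\mu)$, put
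\[
P^X_tw(x,y)=\int p^X_t(x,x')\,w(x',y')\,d\mu(x',y'),
\]
and define $P^Y_t$ likewise. These operators extend the two heat semigroups.
They are self-adjoint, satisfy the semigroup law, and contract every $L^q(\mu)$.

\begin{definition}[cf.\ \cite{lovasz}]
Let $D_t=P^X_t-P^Y_t$. Its cut norm is
\[
\|D_t\|_\square=\sup\{\ip{w'}{D_tw}:\ |w|,|w'|\le1\}=\|D_t\|_{L^\infty\to L^1},
\]
and $d_\square(p_t^X,p_t^Y)=\inf_\mu\|D_t\|_\square$.
\end{definition}

Restricting $w$ and $w'$ to indicator functions changes this norm by a factor of
at most $4$. It therefore measures the largest discrepancy, between the two
spaces, in the heat that flows from one set to another.

\section{Stability of Diffusion Kernels}\label{S:kernel}

A small observable distance gives no pointwise correspondence between the
spaces, as the following example shows.

\begin{example}\label{X:sphere}
Let $S$ be the $n$-sphere of radius $\sigma\sqrt n$, whose first positive
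eigenvalue is $\sigma^{-2}$. Let $X=Y\times S$, coupled with $Y$ by the
projection. The average over $S$ of an observable on $X$ is an observable on
$Y$, so the Poincar\'e inequality gives $\delta_R(\mu)\le\sigma$. Yet the fibers
of the projection have diameter $\pi\sigma\sqrt n$, which can be arbitrarily
large.
\end{example}

In Lemmas \ref{L:transfer}--\ref{L:energy}, we fix $\mu$ and a number
$\delta>\delta_1(\mu)$, and write $\obs=\obs_1$. A pair
$(\phi,\psi)\in\obs(X)\times\obs(Y)$ is {\em matched} if
$\|\phi-\psi\|_1\le\delta$. Every element of $\obs(X)$ or $\obs(Y)$ has a match.
By truncation, the match can be chosen with values in any closed interval that
contains the range of the given function. Matched pairs form a convex symmetric
set, which is preserved by composition with $1$-Lipschitz maps of $\real$.

A match of $f$ may have much more energy than $f$, since its gradient is only
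known to be at most $1$. We avoid this loss by writing an approximation of $f$
in terms of distance functions, and matching those. For a bounded $1$-Lipschitz
function $f$ and $r\ge0$, define the {\em erosion}
\[
f_r(x)=\inf\{f(x'):d(x,x')\le r\}.
\]
Since $X$ is a length space, $(f_r)_k=f_{r+k}$, and $f_r(x)$ is $1$-Lipschitz in
each of $x$ and $r$. In particular, $0\le f-f_r\le r$.

\begin{lemma}\label{L:transfer}
Let $f\colon X\to\real$ be $1$-Lipschitz with $\osc f\le1/3$, and let
$0<h\le1/4$. Put $\kappa(r)=1-\cos(2\pi r/h)$ and
$F=\frac1h\int_0^h\kappa(r)f_r\,dr$. There is a bounded Lipschitz function $G$
on $Y$ such that $\|F-G\|_1\le2\delta$, $\|F-G\|_\infty\le2\osc f+4h$, and
\[
\en_Y(G)\le\frac1h\int_0^h\kappa(r)\,\|\partial_rf_r\|_2^2\,dr+\frac{8\pi\delta}{h}.
\]
\end{lemma}

\begin{proof}
We may assume that $\inf f=0$. For $b\in\real$, let
$\rho_b=\min\{h,d(\cdot,\{f\le b\})\}$, where $d(\cdot,\emptyset)=\infty$. Then
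$\rho_b=0$ where $f\le b$, and $\rho_b=h$ where $f\ge b+h$. For $a\in[-h,0)$,
put
\[
S_a=\sum_{j\ge0}\rho_{a+jh}.
\]
On the closed slab $\{a+jh\le f\le a+(j+1)h\}$ we have $S_a=jh+\rho_{a+jh}$.
Every point close enough to a given $x$ shares a slab with $x$. So $S_a$ is a
Lipschitz function whose pointwise Lipschitz constant is at most $1$, and it is
$1$-Lipschitz because $X$ is a length space. Its values lie in
$[0,\osc f+2h]\subset[0,1]$. Choose a match $T_a$ with values in the same
interval. By taking the first admissible member of a countable $L^1$-dense
family, we can make $a\mapsto T_a$ measurable and countably valued.

Let $\chi(u)=\int_0^u\kappa$. Since $\kappa$ is $h$-periodic, $\kappa(0)=0$ and
$\chi(h)=h$, we have
\[
\chi(S_a)=\sum_j\chi(\rho_{a+jh}),\qquad \kappa(S_a)=\sum_j\kappa(\rho_{a+jh}).
\]
For $0<r<h$, the inequality $\rho_b(x)>r$ holds if $b<f_r(x)$ and fails if
$b>f_r(x)$. Hence the set $\{b\ge-h:\rho_b(x)>r\}$ has length $f_r(x)+h$. By
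Fubini's theorem and an integration by parts,
\begin{align*}
\frac1h\int_{-h}^0\chi(S_a)\,da&=\frac1h\int_0^h\kappa(r)(f_r+h)\,dr=F+h,\\
H:=\frac1h\int_{-h}^0\kappa(S_a)\,da&=\frac1h\int_0^h\kappa'(r)(f_r+h)\,dr
=-\frac1h\int_0^h\kappa(r)\,\partial_rf_r\,dr .
\end{align*}
Define
\[
G=\frac1h\int_{-h}^0\chi(T_a)\,da-h,\qquad
\widetilde H=\frac1h\int_{-h}^0\kappa(T_a)\,da .
\]
The two bounds on $F-G$ hold because $\chi$ is $2$-Lipschitz. Each $T_a$ is
$1$-Lipschitz, so $|\nabla G|\le\widetilde H$. Finally,
$0\le H,\widetilde H\le2$ and $\|H-\widetilde H\|_1\le2\pi\delta/h$. Therefore
$\en_Y(G)\le\|H\|_2^2+8\pi\delta/h$, and Jensen's inequality completes the
proof.
\end{proof}

Next we show that erosion changes a diffused function very little in energy
norm. The proof starts from the fact that upper Laplacian bounds pass to infimal
convolutions, an idea taken from \cite{bgl,ms}.

\begin{lemma}\label{L:erosion}
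Let $0<\tau\le1$ and $f=P_\tau\phi$, where $3\phi\in\obs(X)$. Then $f$ is
$1$-Lipschitz, $\osc f\le1/3$, and for $0<r\le\sqrt\tau$:
\begin{itemize}
\item[(a)] $\en(f-f_r)\le Cr^2/\tau$;
\item[(b)] $-\partial_rf_r=|\nabla f_r|$ a.e.\ on $X$, for almost every $r$;
\item[(c)] $\big\|f-f_r-r|\nabla f|\big\|_2\le Cr^2/\sqrt\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
The first assertions follow from (H2) and the maximum principle. For
$0<\varepsilon\le1$, put
\[
w=\frac{P_\varepsilon-1}{\varepsilon}P_{\tau/2}\phi,\qquad
q=P_{\tau/2}w=\frac{P_\varepsilon f-f}{\varepsilon},\qquad
\Xi=(P_{\tau/2}w^2)^{1/2}.
\]
By Lemma \ref{L:basic}(b),
$\|\Xi\|_1\le\|w\|_2\le\|\Delta P_{\tau/2}\phi\|_2\le C/\sqrt\tau$, uniformly in
$\varepsilon$. We have $|q|\le\Xi$, and Lemma \ref{L:basic}(c) gives
\begin{equation}\label{E:q}
|q(x')-q(x)|\le C\,\frac{d(x,x')}{\sqrt\tau}\,\Xi(x)
\qquad\text{if }d(x,x')\le2\sqrt\tau .
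\end{equation}
If $d(x,x')\le r$, the coupling in (H3) shows that
\[
P_\varepsilon f_{e^\varepsilon r}(x)\le P_\varepsilon f(x')=f(x')+\varepsilon q(x').
\]
Also, $f_r\le f_{e^\varepsilon r}+2\varepsilon r$. Taking the infimum over $x'$,
we obtain
\begin{equation}\label{E:super}
P_\varepsilon f_r(x)-f_r(x)\le
\varepsilon\Big(\sup_{d(x,x')\le r}q(x')+2r\Big)\qquad\text{for all }x\in X.
\end{equation}

(a) Let $v=f-f_r$, so that $0\le v\le r$. By \eqref{E:q} and \eqref{E:super},
\[
\frac{v-P_\varepsilon v}{\varepsilon}\le\frac{Cr}{\sqrt\tau}\,\Xi+2r .
\]
Multiplying by $v$ and integrating gives
$\varepsilon^{-1}\ip{v}{v-P_\varepsilon v}\le Cr^2/\tau$. Now let
$\varepsilon\to0$.

(b) By Fubini's theorem, for almost every $r$ the derivative $\partial_rf_r$
exists a.e.\ on $X$. Fix such an $r$ and let $u=f_r$. Then
$(u-u_k)/k\to-\partial_rf_r$ a.e.\ as $k\downarrow0$, and (H1) gives
$|\nabla u|\le-\partial_rf_r$.

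For the reverse inequality, let $k=\varepsilon^{3/4}$, with $\varepsilon$ so
small that $k\le r$, and let $d(x,x')\le k$. Applying \eqref{E:super} at $x'$
and then \eqref{E:q}, we get
\[
u(x')\ge P_\varepsilon u(x')-\varepsilon\,(C\Xi(x)+2).
\]
By both parts of (H2), on the ball of radius $2k$ about $x$ the pointwise
Lipschitz constant of $P_\varepsilon u$ is at most
$e^\varepsilon(P_\varepsilon|\nabla u|^2(x)+4k/\sqrt\varepsilon)^{1/2}$.
Integrating along almost shortest paths from $x$ to $x'$, we conclude that
\begin{equation}\label{E:slope}
\frac{u-u_k}{k}\le\frac{|u-P_\varepsilon u|+\varepsilon(C\Xi+2)}{k}
+e^\varepsilon\big(P_\varepsilon|\nabla u|^2+4\varepsilon^{1/4}\big)^{1/2}.
\end{equation}
The function $P_\varepsilon u-u$ has mean zero, so \eqref{E:super} yields
\[
\|P_\varepsilon u-u\|_1=2\|(P_\varepsilon u-u)_+\|_1\le C\varepsilon/\sqrt\tau .
\]
Thus the right side of \eqref{E:slope} tends to $|\nabla u|$ in $L^1$, which
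proves (b).

(c) By (b), $f-f_r=\int_0^r|\nabla f_s|\,ds$ in $L^2$. By (a),
$\||\nabla f_s|-|\nabla f|\|_2\le Cs/\sqrt\tau$. Integrating in $s$ gives the
claim.
\end{proof}

For $f$ and $g$ in the domains of the Laplacians of $X$ and $Y$, respectively,
set
\[
B(f,g)=\ip{\Delta f}{g}-\ip{f}{\Delta g},\qquad
N(f,g)=-\ip{f-g}{\Delta f-\Delta g}.
\]
On a single space, Green's formula says that $B=0$ and $N\ge0$. The next lemma
is a substitute for it on two spaces.

\begin{lemma}\label{L:green}
Let $0<\tau\le1$, $f=P^X_\tau\phi$ and $g=P^Y_\tau\psi$, where
$3\phi\in\obs(X)$, $3\psi\in\obs(Y)$ and $|\phi|,|\psi|\le R$. If
$0<h\le\min\{\sqrt\tau,1/4,R\}$, then
\[
|B(f,g)|\le N(f,g)+C\eta,\qquad
\eta=\frac{h^2}{\tau}+\frac\delta h+\frac{\delta^{3/4}R^{1/4}}{\sqrt\tau}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L:basic}(b), $\Delta f$ and $\Delta g$ have $L^4$ norm at most
$C/\sqrt\tau$. Lemma \ref{L:erosion}(a),(c) gives, for $r\le h$,
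\begin{align*}
\en_X(f_r)&=\en_X(f)+2\ip{f-f_r}{\Delta f}+\en_X(f-f_r)\\
&=\en_X(f)+2r\ip{|\nabla f|}{\Delta f}+O(h^2/\tau).
\end{align*}
Let $F$ and $G$ be as in Lemma \ref{L:transfer}. Since
$\frac1h\int_0^hr\kappa(r)\,dr=h/2$, that lemma and Lemma \ref{L:erosion}(b)
imply
\begin{equation}\label{E:g1}
\en_Y(G)\le\en_X(f)+h\ip{|\nabla f|}{\Delta f}+C\eta .
\end{equation}
Moreover, $\|F-G\|_{4/3}\le\|F-G\|_1^{3/4}\|F-G\|_\infty^{1/4}\le
C\delta^{3/4}R^{1/4}$, and $\|F-f+\frac h2|\nabla f|\|_2\le Ch^2/\sqrt\tau$.
Hence
\begin{equation}\label{E:g2}
2\ip{G}{\Delta g}=2\ip{f}{\Delta g}-h\ip{|\nabla f|}{\Delta g}+O(\eta).
\end{equation}
Insert \eqref{E:g1} and \eqref{E:g2} in
$0\le\en_Y(G-g)=\en_Y(G)+\en_Y(g)+2\ip{G}{\Delta g}$. The result is
\[
0\le\en_X(f)+\en_Y(g)+2\ip{f}{\Delta g}
+h\ip{|\nabla f|}{\Delta f-\Delta g}+C\eta .
\]
The same inequality holds for $(-f,-g)$, and only the term containing
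$|\nabla f|$ changes sign. Averaging the two, we obtain
\[
a:=\en_X(f)+\en_Y(g)+2\ip{f}{\Delta g}\ge-C\eta .
\]
Exchanging $X$ and $Y$ gives
$b:=\en_X(f)+\en_Y(g)+2\ip{\Delta f}{g}\ge-C\eta$. Therefore
$|b-a|\le a+b+2C\eta$. Since $b-a=2B(f,g)$ and $a+b=2N(f,g)$, the lemma follows.
\end{proof}

Let $Q_t(u,v)=\ip{u}{v-P_tv}$ and $Q_t(u)=Q_t(u,u)$. In the notation of Lemma
\ref{L:basic}, $Q_t(u)=\frac12\mathbb E\,Z^2$.

\begin{lemma}\label{L:energy}
If $(\phi,\psi)$ and $(\phi',\psi')$ are matched and $0<t\le1$, then
\[
|Q^X_t(\phi,\phi')-Q^Y_t(\psi,\psi')|\le Ct\,(\delta/\sqrt t)^{2/3}.
\]
\end{lemma}

\begin{proof}
By polarization, we may assume that the two pairs coincide. Put
$\theta=(\delta/\sqrt t)^{1/3}$ and $R=\sqrt t/\theta$, so that
$R\delta=t\theta^2$. Since $0\le Q_t\le Ct$ on observables, we may also assume
that $\theta\le1/4$.

Suppose first that $|\phi|,|\psi|\le R$. Write $u(s)=P^X_s\phi$ and
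$v(s)=P^Y_s\psi$. For $0<s<t$, apply Lemma \ref{L:green} with
$\tau=\min\{s,t-s\}$ and $h=\theta\sqrt\tau$ to the two pairs
\[
f_\pm=\tfrac1{12}\big(u(s)\pm u(t-s)\big),\qquad
g_\pm=\tfrac1{12}\big(v(s)\pm v(t-s)\big).
\]
The hypotheses hold by (H2), because $(1+e)/12\le1/3$, and
$\eta\le3\theta^2\sqrt{t/\tau}$. In $B(f_+,g_+)-B(f_-,g_-)$ only the mixed terms
survive, whereas in $N(f_+,g_+)+N(f_-,g_-)$ they cancel. Thus
\begin{multline*}
\big|B(u(s),v(t-s))+B(u(t-s),v(s))\big|\\
\le N(u(s),v(s))+N(u(t-s),v(t-s))+C\theta^2\sqrt{t/\tau}.
\end{multline*}
Observe that
\[
B(u(s),v(t-s))=\frac{d}{ds}\ip{u(s)}{v(t-s)},\qquad
N(u(s),v(s))=-\frac12\frac{d}{ds}\|u(s)-v(s)\|_2^2 .
\]
All terms are integrable on $(0,t)$ by Lemma \ref{L:basic}(b), and integration
gives
\[
2\big|\ip{u(t)}{\psi}-\ip{\phi}{v(t)}\big|\le\|\phi-\psi\|_2^2+Ct\theta^2
\le2R\delta+Ct\theta^2 .
\]
On the other hand,
\[
Q^X_t(\phi)-Q^Y_t(\psi)=\ip{\phi-\psi}{\phi+\psi-u(t)-v(t)}
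-\ip{u(t)}{\psi}+\ip{\phi}{v(t)},
\]
and the first term on the right is at most $4R\delta$ in absolute value. This
proves the claim when $|\phi|,|\psi|\le R$.

In general, this case applies to the matched pairs
$(R\cos(\phi/R),R\cos(\psi/R))$ and $(R\sin(\phi/R),R\sin(\psi/R))$. By Lemma
\ref{L:basic}(b),
\begin{align*}
Q_t(R\cos(\phi/R))+Q_t(R\sin(\phi/R))&=R^2\,\mathbb E\,(1-\cos(Z/R))\\
&=Q_t(\phi)+O(t^2/R^2),
\end{align*}
and likewise for $\psi$. Since $t^2/R^2=t\theta^2$, the proof is complete.
\end{proof}

\begin{theorem}[Stability of diffusion kernels]\label{T:main}
There is an absolute constant $C$ such that, for any two $\RCD(-1,\infty)$
probability spaces, any coupling $\mu$ of their measures, and any $0<t\le1$,
\[
\|P^X_t-P^Y_t\|_\square\le C\left(\frac{\delta_1(\mu)}{\sqrt t}\right)^{2/3}.
\]
\end{theorem}

\begin{proof}
Fix $\delta>\delta_1(\mu)$. Since $\|D_t\|_\square\le2$, we may assume that
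$t\ge2\delta^2$. Put
\[
\omega(s)=\sup\{\|D_s\phi\|_1:\phi\in\obs(X)\}.
\]
Let $(\phi,\psi)$ be matched. Writing
\[
D_s\phi=(P^X_s\phi-\phi)+(\phi-\psi)+(\psi-P^Y_s\psi)+P^Y_s(\psi-\phi),
\]
we see that
\begin{equation}\label{E:base}
\omega(s)\le C\sqrt s+2\delta .
\end{equation}
To pass from one scale to the next, we use the identity
\begin{equation}\label{E:double}
D_{2s}=D_sP^X_s+P^Y_sD_s .
\end{equation}
Let $\delta^2\le s\le1/2$. By (H2), $e^{-s}P^X_s\phi\in\obs(X)$, so
$\|D_sP_s^X\phi\|_1\le e^s\omega(s)$.

To estimate the second term, take $|w|\le1$ and let
$\psi'=\frac12\sqrt s\,P^Y_sw$. By (H2), $\psi'\in\obs(Y)$. Choose a match
$\phi'$ of $\psi'$ with $|\phi'|\le\frac12\sqrt s$. Then
\begin{align*}
\ip{\psi'}{D_s\phi}&=\ip{\psi'}{P^X_s\phi-\phi}+\ip{\psi'-P^Y_s\psi'}{\phi}\\
&=Q^Y_s(\psi,\psi')-Q^X_s(\phi,\phi')\\
&\qquad+\ip{\psi'-\phi'}{P^X_s\phi-\phi}+\ip{\psi'-P^Y_s\psi'}{\phi-\psi}.
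\end{align*}
Lemma \ref{L:energy} bounds the difference of the first two terms. By H\"older's
inequality and Lemma \ref{L:basic}(b), the third is at most
$C\delta^{3/4}s^{1/8}\sqrt s=Cs(\delta/\sqrt s)^{3/4}$. The fourth is at most
$\delta\sqrt s$. As $\delta\le\sqrt s$, the total is at most
$Cs(\delta/\sqrt s)^{2/3}$. Taking the supremum over $w$, we get
$\|P^Y_sD_s\phi\|_1\le Cs^{1/6}\delta^{2/3}$. Hence
\[
\omega(2s)\le e^s\omega(s)+Cs^{1/6}\delta^{2/3}.
\]
We iterate this inequality from a time in $[\delta^2,2\delta^2)$, where
\eqref{E:base} gives $\omega\le C\delta$. The factors $e^s$ have product at most
$e$, and the errors form a geometric series. Therefore
\[
\omega(s)\le Cs^{1/6}\delta^{2/3}\qquad\text{for }\delta^2\le s\le1 .
\]

If $|w|\le1$, then $\frac12\sqrt s\,P^X_sw\in\obs(X)$. It follows that
\[
\|D_sP^X_s\|_\square\le2\omega(s)/\sqrt s\le C(\delta/\sqrt s)^{2/3}.
\]
By symmetry, the same bound holds for $D_sP^Y_s$, and hence for its adjoint
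$P^Y_sD_s$. Apply \eqref{E:double} with $s=t/2$, and let $\delta$ decrease to
$\delta_1(\mu)$.
\end{proof}

Dividing distances by $\sqrt t$ gives the scale-invariant form of the theorem.
For $\RCD(-K,\infty)$ spaces with $K\ge0$ and $Kt\le1$, we have
$\|D_t\|_\square\le C(\delta_{\sqrt t}(\mu)/\sqrt t)^{2/3}$. In particular, by
\eqref{E:wass}, the Langevin diffusions of any two log-concave probability
measures $m_X$ and $m_Y$ on $\real^n$ satisfy
\[
d_\square(p^X_t,p^Y_t)\le C\big(W_1(m_X,m_Y)/\sqrt t\big)^{2/3}
\qquad\text{for all $t>0$ and all $n$.}
\]

We now prove a converse. As in Varadhan's formula (cf.\ \cite{hino}), distances
are read from the logarithm of the heat flow.

\begin{theorem}[Recovery of observables]\label{T:converse}
Let $R\ge1$ and $0<t\le1$. If $\|P^X_t-P^Y_t\|_\square\le e^{-R^2/4t}$, then
$\delta_R(\mu)\le CR^3\sqrt{t\log(2/t)}$.
\end{theorem}

\begin{proof}
Let $f\colon X\to[0,R]$ be $1$-Lipschitz, and let $n=\lceil R/\sqrt t\rceil$.
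For $0\le j\le n$, put
\[
a_j=jR/n,\qquad v_j=P^Y_t\mathbf 1_{\{f\le a_j\}},\qquad
\rho_j=(-4t\log v_j)^{1/2}.
\]
Each $v_j$ is the heat flow of a function on $Y$ with values in $[0,1]$. By
(H4), $\rho_j^2(y)\le q\rho_j^2(y')+\frac{q}{q-1}e^{2t}d^2(y,y')$ for every
$q>1$. Optimizing in $q$ shows that $\rho_j$ is either $e^t$-Lipschitz or
identically infinite. Let $g=\min_j(a_j+\rho_j)$. Since $\rho_n=0$, we have
$0\le g\le R$, and thus $e^{-t}g\in\obs_R(Y)$.

The set $E_j=\{f\le a_j,\ v_j<t\}$ has measure at most $t$, because
\[
\mu(E_j)^2\le\|P^Y_{t/2}\mathbf 1_{E_j}\|_2^2
=\ip{\mathbf 1_{E_j}}{P^Y_t\mathbf 1_{E_j}}\le\ip{\mathbf 1_{E_j}}{v_j}
\le t\mu(E_j).
\]
For $i>j$, Lemma \ref{L:basic}(a) and the hypothesis give
\[
\ip{\mathbf 1_{\{f\ge a_i\}}}{v_j}\le e^{-(a_i-a_j)^2/4t}+\|D_t\|_\square
\le2e^{-(a_i-a_j)^2/4t}.
\]
So $E_{ij}=\{f\ge a_i,\ v_j>2t^{-2}e^{-(a_i-a_j)^2/4t}\}$ has measure at most
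$t^2$. The union of all the sets $E_j$ and $E_{ij}$ has measure at most
$7R^2\sqrt t$.

Let $L=(4t\log(2/t^2))^{1/2}$. Consider a point outside this union, with
$a_i\le f\le a_{i+1}$. There we have $\rho_{i+1}\le L$, and $\rho_j\ge
a_i-a_j-L$ for $j<i$. Hence $a_i-L\le g\le a_{i+1}+L$. It follows that
\[
\|f-e^{-t}g\|_1\le\sqrt t+L+7R^3\sqrt t+Rt .
\]
Exchanging $X$ and $Y$ completes the proof.
\end{proof}

\begin{corollary}\label{C:equiv}
For $\RCD(-1,\infty)$ probability spaces, $\dconc(X_n,Y)\to0$ if and only if
$d_\square(p_t^{X_n},p_t^Y)\to0$ for every $t\in(0,1]$.
\end{corollary}

\begin{proof}
One implication is Theorem \ref{T:main} together with \eqref{E:conc}. For the
other, let $0<\varepsilon<1/4$. Choose $R\ge1$ and a set $U\subset Y$ of diameter
at most $R$ with $m_Y(U)>1-\varepsilon$. By Theorem \ref{T:converse}, for large
$n$ there is a coupling with $\delta_{8R}(\mu)<\varepsilon^2$.

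A $1$-Lipschitz function on $Y$ agrees on $U$ with an element of $\obs_R(Y)$, so
it lies within Ky Fan distance $2\varepsilon$ of an observable on $X_n$.
Conversely, let $f$ be $1$-Lipschitz on $X_n$ with median $0$. Let $\bar f$ be
its truncation to $[-4R,4R]$, and choose $g\in\obs_{8R}(Y)$ with
$\|\bar f-g\|_1<\varepsilon^2$. On a set of measure greater than
$1-2\varepsilon$, we have $y\in U$ and $|\bar f-g|\le\varepsilon$. On this set
$\bar f$ takes values in a closed interval of length $2R$, which must contain
the median, so $f=\bar f$ there. Thus $\dconc(X_n,Y)\le2\varepsilon$.
\end{proof}

\section{Diffusion Fr\'echet Functions and Spectra}\label{S:frechet}

By the semigroup law, the diffusion distance in \eqref{E:frechet} satisfies
\begin{equation}\label{E:dt}
d_t^2(x,x')=p_{2t}(x,x)+p_{2t}(x',x')-2p_{2t}(x,x').
\end{equation}
The constant in the network theorem of \cite{dlkm} involves the heat trace. When
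the space varies, some measure of the size of the kernel is again needed, both
for Fr\'echet functions and for eigenvalues.

\begin{example}
Take $Y$ to be a point in Example \ref{X:sphere}. Then $\delta_1(\mu)\le\sigma$,
while
\[
V^X_{m_X,t}=2(\Tr P_{2t}-1)\ge2(n+1)e^{-2t/\sigma^2}
\]
is unbounded in $n$. Next, equip $[0,L]$ and $[0,2L]$ with densities
proportional to $e^{-x}$. Their distance in $W_1$ is $O(Le^{-L})$ as
$L\to\infty$, but their spectral gaps are $\frac14+\pi^2/L^2$ and
$\frac14+\pi^2/(4L^2)$. So, unlike the kernel, the spectrum has no uniform
H\"older modulus on $\RCD(0,\infty)$ spaces.
\end{example}

Suppose that $p_{t/2}\le A$. For $s>t/2$, the kernel $p_s$ is obtained from
$p_{t/2}$ by running the heat flow in both variables. By (H2), it has a
Lipschitz version bounded by $A$, for which the semigroup law holds everywhere.
We always use this version. For $\alpha=\varrho\,m_X$, let $\alpha^\mu$ be the
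marginal on $Y$ of $\varrho(x)\,d\mu(x,y)$; that is, the distribution $\alpha$
carried to $Y$ by the coupling.

\begin{theorem}[Stability of Fr\'echet functions]\label{T:frechet}
Let $0<t\le1$, and suppose that $p^X_{t/2},p^Y_{t/2}\le A$. Let $\alpha\le Mm_X$
be a probability measure on $X$, and let $\beta$ be any Borel probability measure
on $Y$. Then
\[
\big\|V^X_{\alpha,t}-V^Y_{\beta,t}\big\|_{L^1(\mu)}\le
CMA^2\left(\frac{\delta_1(\mu)}{\sqrt t}\right)^{2/3}
+\frac{8A}{\sqrt t}\,W_1(\alpha^\mu,\beta).
\]
\end{theorem}

\begin{proof}
By (H2), $p_{2t}(\cdot,y')=P_tp_t(\cdot,y')$ is $2A/\sqrt t$-Lipschitz. By
\eqref{E:dt}, $d_t^2(y,\cdot)$ is $8A/\sqrt t$-Lipschitz. Hence
\[
\|V^Y_{\beta,t}-V^Y_{\alpha^\mu,t}\|_\infty\le8At^{-1/2}W_1(\alpha^\mu,\beta),
\]
and we may assume that $\beta=\alpha^\mu$.

Let $s=2t/3$ and $\eta=\|D_s\|_\square$. We identify operators with their kernels
in the variables $z=(x,y)$ and $z'=(x',y')$, and write
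\[
D_{2t}=D_sP^X_sP^X_s+P^Y_sD_sP^X_s+P^Y_sP^Y_sD_s .
\]
The middle kernel is bounded by $A^2\eta$ at every point. The first is bounded
in absolute value by
\[
\zeta_X(z)=A\int|(D_sP^X_s)(z,z'')|\,d\mu(z'').
\]
For fixed $z''$, the function $(D_sP^X_s)(\cdot,z'')$ is the image under $D_s$ of
a function bounded by $A$. Therefore $\|\zeta_X\|_1\le A^2\eta$. By symmetry, the
third kernel is bounded by the analogous function $\zeta_Y(z')$. With
$\zeta=\zeta_X+\zeta_Y+A^2\eta$, we have $\|\zeta\|_1\le3A^2\eta$ and
\[
|p^X_{2t}(x,x')-p^Y_{2t}(y,y')|\le\zeta(z)+\zeta(z')\qquad\text{for all }z,z'.
\]
By \eqref{E:dt}, $|d_t^2(x,x')-d_t^2(y,y')|\le4\zeta(z)+4\zeta(z')$. Integrating
against $\varrho(x')\,d\mu(z')$ and then against $d\mu(z)$ gives
\[
\|V^X_{\alpha,t}-V^Y_{\alpha^\mu,t}\|_1\le12(1+M)A^2\eta .
\]
Since $M\ge1$, the result follows from Theorem \ref{T:main}.
\end{proof}

In both parts of the next theorem the spectra are discrete. In (a) this follows
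from the kernel bound, and for (b) see \cite{gms}. We list the eigenvalues of
$-\Delta$ as $0=\lambda_0<\lambda_1\le\cdots$, with $\lambda_k=\infty$ for
$k\ge1$ on a one-point space.

\begin{theorem}[Stability of spectra]\label{T:spectra}
Let $\delta=\delta(X,Y)$.
\begin{itemize}
\item[(a)] If $0<t\le1$ and $p^X_t,p^Y_t\le A$, then
\[
\sup_k\big|e^{-2t\lambda_k(X)}-e^{-2t\lambda_k(Y)}\big|
\le2A\,d_\square(p^X_t,p^Y_t)\le CA\,(\delta/\sqrt t)^{2/3}.
\]
\item[(b)] If $X$ and $Y$ are $\RCD(1,\infty)$ and
$\lambda=\min\{\lambda_k(X),\lambda_k(Y)\}<\infty$, then
\[
\big|e^{-\lambda_k(X)}-e^{-\lambda_k(Y)}\big|\le
C\,\delta^{2/3}\big(\log(e/\delta)\big)^{\lambda},
\]
where the right side is read as $0$ if $\delta=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume that $\lambda=\lambda_k(X)\le\lambda_k(Y)$ is finite, and fix a coupling
$\mu$. Let $\phi$ range over the unit sphere of the span of the first $k+1$
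eigenfunctions of $X$. The nonzero eigenvalues of $P^Y_t$ on $L^2(\mu)$ are the
numbers $e^{-t\lambda_j(Y)}$. The min-max principle therefore gives
\begin{equation}\label{E:minmax}
0\le e^{-t\lambda}-e^{-t\lambda_k(Y)}\le\sup_\phi\ip{\phi}{D_t\phi}.
\end{equation}

(a) We have $\phi=P_{t/2}u$ with $\|u\|_2^2\le e^{t\lambda}$, so
$\|\phi\|_\infty^2\le Ae^{t\lambda}$. Thus the right side of \eqref{E:minmax} is
at most $Ae^{t\lambda}\|D_t\|_\square$. Multiply by
$e^{-t\lambda}+e^{-t\lambda_k(Y)}\le2e^{-t\lambda}$, take the infimum over $\mu$,
and apply Theorem \ref{T:main}.

(b) On an $\RCD(1,\infty)$ space, the logarithmic Sobolev inequality
\cite[Chapter 30]{villani} and Gross's theorem give $\|P_s\|_{L^2\to L^q}\le1$
for $q=1+e^{2s}$. Hence $\|\phi\|_q^2\le(q-1)^\lambda$. Interpolation between
Theorem \ref{T:main} and $\|D_1\|_{L^2\to L^2}\le1$ yields
\[
\ip{\phi}{D_1\phi}\le C\,\delta_1(\mu)^{\frac23(1-\frac2q)}(q-1)^\lambda .
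\]
Take the infimum over $\mu$ in \eqref{E:minmax}. If $\delta>0$, note that
$\delta\le1$ and choose $q=2+\log(1/\delta)$. If $\delta=0$, any $q>2$ will do.
\end{proof}

\section{Convex Domains and the Optimal Exponent}\label{S:sharp}

The exponent $2/3$ came from balancing $h^2$ against $\delta/h$ in Lemma
\ref{L:green}. We now show that it is forced by the behavior of eigenfunctions
at a nearly flat corner. A planar convex body with normalized area is an
$\RCD(0,2)$ space, and $\Delta$ is its Neumann Laplacian. If the diameter is at
most $2$, then $p_t\le C/t$ for $t\le1$ \cite{jlz}. So the constant $A$ of
Section \ref{S:frechet} is uniform for the domains below.

\subsection{Truncated Sectors}

For $\nu>1$, let
\[
\Omega=\{re^{i\vartheta}:0\le r\le1,\ 0\le\vartheta\le\pi/\nu\}.
\]
Its positive Neumann eigenvalues are the squares of the positive zeros of the
Bessel derivatives $J'_{k\nu}$, $k\ge0$. The first positive zero of $J'_s$ is
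continuous and strictly increasing in $s>0$. For $s=1$ it is $1.84\ldots$, while
the first positive zero of $J_0'$ is $3.83\ldots$. Hence, for $\nu$ close to $1$,
the eigenvalue $\lambda=\lambda_1(\Omega)$ is simple. Its eigenfunction $f$ is a
multiple of $J_\nu(\sqrt\lambda\,r)\cos\nu\vartheta$, which we normalize by
$\int_\Omega f^2=1$. Near the vertex,
\begin{equation}\label{E:corner}
f=O(r^\nu),\qquad cr^{\nu-1}\le|\nabla f|\le Cr^{\nu-1}.
\end{equation}
In this section, integrals are taken with respect to area, and positive
constants may depend on $\nu$.

For $a\ge1$ and small $\ell>0$, let $T_a$ be the triangle with vertices $0$,
$a\ell$ and $(\ell/a)e^{i\pi/\nu}$. Let $\Omega_a$ be the closure of
$\Omega\setminus T_a$, which is convex. The area of $T_a$ is
$\frac12\ell^2\sin(\pi/\nu)$ for every $a$. So $\Omega_a$ and $\Omega_1$ have the
same area, and they differ only within distance $a\ell$ of the vertex. Therefore
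\begin{equation}\label{E:w1}
W_1(m_{\Omega_a},m_{\Omega_1})\le Ca\,\ell^3 .
\end{equation}

\subsection{Results}

\begin{theorem}[Optimality of the exponent]\label{T:sharp}
For each $\nu>1$ close to $1$ there is $a>1$ such that, for all small $\ell$,
the convex domains $X=\Omega_a$ and $Y=\Omega_1$ satisfy
\[
\lambda_1(Y)-\lambda_1(X)\ge\ell^{2\nu}\ge c\,W_1(m_X,m_Y)^{2\nu/3}.
\]
Consequently, for each fixed $t\in(0,1]$, the exponent $2/3$ cannot be increased
in Theorems \ref{T:main}, \ref{T:frechet} or \ref{T:spectra}(a). This remains so
if $\mu$ is $W_1$-optimal and the observable distance is replaced by
$W_1(m_X,m_Y)$.
\end{theorem}

\begin{proof}
On $\Omega_a$, use $f$ minus its mean as a test function. By \eqref{E:corner},
for fixed $a$,
\[
\lambda_1(\Omega_a)\le\lambda-\int_{T_a}|\nabla f|^2+o(\ell^{2\nu}).
\]
The copy of $T_a$ shrunk by a factor $4$ toward the vertex $a\ell$ lies at
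distance at least $a\ell/2$ from the origin. Hence
$\int_{T_a}|\nabla f|^2\ge c\,a^{2\nu-2}\ell^{2\nu}$, with $c$ independent of
$a$. By Lemma \ref{L:symmetric} below,
$\lambda_1(\Omega_1)\ge\lambda-C\ell^{2\nu}$. Choosing $a$ large and using
\eqref{E:w1} proves the displayed inequality.

By Theorem \ref{T:spectra}(a), both eigenvalues tend to $\lambda$ as $\ell\to0$.
Thus, with $c$ now depending also on $t$,
\begin{equation}\label{E:gap}
e^{-2t\lambda_1(X)}-e^{-2t\lambda_1(Y)}\ge c\,W_1(m_X,m_Y)^{2\nu/3}.
\end{equation}
The first inequality in Theorem \ref{T:spectra}(a) gives the same lower bound for
$d_\square(p^X_t,p^Y_t)$. Since $\nu$ can be arbitrarily close to $1$, this and
\eqref{E:wass} settle Theorems \ref{T:main} and \ref{T:spectra}(a).

For Theorem \ref{T:frechet}, let $\phi$ be an eigenfunction of $X$ for
$\lambda_1(X)$, with unit norm in $L^2(m_X)$. The number $b=\|\phi\|_\infty$ is
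bounded as $\ell\to0$. Put $\alpha_0=m_X$, $\alpha_1=(1+\phi/b)m_X$ and
$U_i=V^X_{\alpha_i,t}-V^Y_{\alpha_i^\mu,t}$. By \eqref{E:dt}, $U_0-U_1$ equals
$(2/b)D_{2t}\phi$ up to a constant. As $\phi$ has mean zero,
\[
\tfrac12b^2\big(\|U_0\|_1+\|U_1\|_1\big)\ge\ip{\phi}{D_{2t}\phi}
\ge e^{-2t\lambda_1(X)}-e^{-2t\lambda_1(Y)} .
\]
Now \eqref{E:gap} proves the claim, with $M=2$.
\end{proof}

\begin{lemma}\label{L:symmetric}
For small $\ell$, $\lambda_1(\Omega_1)\ge\lambda-C\ell^{2\nu}$.
\end{lemma}

\begin{proof}
Every $v\in H^1(\Omega_1)$ has an extension $\bar v\in H^1(\Omega)$ with
$\|\bar v\|_{H^1(T_1)}\le C\|v\|_{H^1(\Omega_1)}$, uniformly in $\ell$. Indeed,
the trapezoid $2T_1\setminus T_1$ is a dilate of a fixed Lipschitz domain.
Subtract the mean of $v$ on the trapezoid, apply a rescaled extension operator,
and add the mean back. The bound then follows from the Poincar\'e inequality.

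Let $q(u,v)=\int_{\Omega_1}(\nabla u\cdot\nabla v-\lambda uv)$. The eigenvalue
equation on $\Omega$ gives
\[
q(f,v)=-\int_{T_1}(\nabla f\cdot\nabla\bar v-\lambda f\bar v)
\]
for any extension $\bar v$. By \eqref{E:corner}, and using $f$ as its own
extension,
\begin{equation}\label{E:residual}
|q(f,v)|\le C\ell^\nu\|v\|_{H^1(\Omega_1)},\qquad|q(f,f)|\le C\ell^{2\nu}.
\end{equation}
Expand $f=c_0u_0+c_1u_1+v$ on $\Omega_1$, where $u_0$ and $u_1$ are the first two
orthonormal eigenfunctions and $v$ is orthogonal to both. By Theorem
\ref{T:spectra}(a), $\lambda_2(\Omega_1)\to\lambda_2(\Omega)>\lambda$. Hence
$q(f,v)=q(v,v)\ge c\|v\|_{H^1}^2$. By \eqref{E:residual},
$\|v\|_{H^1}\le C\ell^\nu$ and $q(v,v)\le C\ell^{2\nu}$. Since also $c_0\to0$, we
have $c_1^2\to1$. Finally,
\[
(\lambda_1(\Omega_1)-\lambda)\,c_1^2=q(f,f)+\lambda c_0^2-q(v,v)\ge-C\ell^{2\nu},
\]
which proves the lemma.
\end{proof}

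\section{Concluding Remarks}\label{S:remarks}

Under a lower Ricci curvature bound, the heat kernel is a $2/3$-H\"older function
of the observable geometry of the space, with a constant that is independent of
dimension, and the kernels in turn determine that geometry. When the kernels are
bounded, diffusion Fr\'echet functions and spectra inherit this modulus. Errors
in the model of the space can then be treated together with errors in the data.

Our examples show that $2/3$ is optimal for $\delta$ and for $W_1$. By
\eqref{E:conc}, the same exponent is valid for the Ky Fan form $\dconc$, but we
have not shown that it is optimal there. We also make no claim of optimality for
Theorem \ref{T:converse}, Theorem \ref{T:spectra}(b), or the power of $A$ in
Theorem \ref{T:frechet}. Finally, erosions and the construction in Lemma
\ref{L:transfer} rely on the length structure of the space. An analogue of
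Theorem \ref{T:main} for finite networks, under a discrete curvature condition,
would require another argument.

\end{document}
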